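# Zero-Infinity GAN with n + 1 Neurons: A Sharp Width Threshold for Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) that reproduces $n$ samples in $\mathbb R^d$ must get $nd$ numbers right, and it learns them only through its discriminator. We ask how many discriminator neurons this takes in the Zero-Infinity GAN of Lee and Kim. For $n\le d$, we prove that two-timescale extragradient can converge linearly to a global solution from a positive-measure set of initializations *if and only if* there are at least $n+1$ neurons, whatever the dimension. No other GAN loss, and no deeper discriminator, is locally convergent with a narrower first layer when $n<d$. Gradient descent ascent has a different threshold, which lies between $d$ and $d+2n+2$ for linearly independent data. The solutions with zero output weights, on which the existing analysis rests, need $nd$ neurons. Below that width, extragradient started near a generic such solution almost surely converges to a strict non-minimax point, for every timescale ratio. Finally, with $2n+4$ neurons, extragradient started from the zero generator reaches each of the $n!$ matchings of latents to data with positive probability, so it need not find the generator of least norm.

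**Keywords:** Zero-Infinity GAN, Discriminator width, Two-timescale extragradient

## 1. Introduction

In supervised learning, a two-layer network with $n$ neurons can interpolate $n$ labels in any input dimension [17]. Interpolation has recently become a goal for generative models as well, because a generator that maps presampled latents onto the training set can generalize [5]. To reach this goal, Lee and Kim [12] proposed the Zero-Infinity GAN, which uses the linear loss with no Lipschitz constraint. They examined its global solutions with zero discriminator output weights. There, the linearized dynamics are unstable for gradient descent ascent (GDA) but not for extragradient (EG) [10].

The width $r$ of the discriminator plays no part in that analysis. Yet at such a solution each neuron detects only one direction of generator error, and there are $nd$ directions. The experiment in [12] has $r=3000$ and $nd=25{,}088$. This raises a basic question: *how narrow can the discriminator be if training is to recover the data exactly?*

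The answer comes from solutions whose output weights are not zero. At these, the hidden weights also respond to the generator, and one neuron can detect $d$ directions. For linearly independent data, we obtain the following thresholds for linear convergence from a set of positive measure.

| Method and target | Least width | $n=32,\ d=784$ |
|---|---|---|
| EG, any global solution | $n+1$ | $33$ |
| GDA, any global solution | between $d$ and $d+2n+2$ | $784$ to $850$ |
| EG, zero output weights | $nd$ | $25{,}088$ |

The results are organized as follows.

- Section 4 gives the threshold $n+1$ and shows that changing the loss or depth cannot lower it. With $2n$ neurons, EG attains the local rate of supervised least squares.
- Section 5 gives the other two thresholds. It also shows that EG can converge to strict non-minimax points with positive probability at every timescale ratio.
- Section 6 shows that zero initialization does not determine which interpolating generator is selected.

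## 2. Related works

**Local convergence and size of GANs.** The general local convergence theorems [14, 15] assume a discriminator strong enough to detect changes of the generator. They obtain stability from a support condition or a gradient penalty. Other analyses use linear or random-feature discriminators [2, 16] or kernels [3], so the hidden layer of the discriminator is not trained. The closest size bound we know is due to Fiez and Ratliff [8]: in a regularized GAN, stability requires the discriminator to have at least half as many parameters as the generator. We give matching necessary and sufficient widths for a trained neural discriminator without regularization. Parameter counting alone cannot see the gap we find between EG and GDA.

**Extragradient and invariants.** The spectral analysis of EG is standard [1, 4]. Our stability condition is a linearized form of the weak Minty and negative comonotonicity conditions [6, 13]. Our measure-zero argument follows the strategy of [11], using the sequence-space proof of the stable manifold theorem [9]. The monotone matrix behind our GDA bound extends the growing norm in the Dirac GAN [14], and is a minimax counterpart of the balancedness law of gradient flow [7].

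## 3. Problem settings

**Finite sample Zero-Infinity GAN.** Let $n\ge2$, and let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero with $x_i\ne\pm x_j$ for $i\neq j$. As in [12, Section 6], we train the last layer $G$ of the generator. Its outputs are $y_i=G\varphi_i$, where the features $\varphi_i$ are linearly independent. The matrices $X,Y,\Phi$ have rows $x_i^\top,y_i^\top,\varphi_i^\top$, and $K:=\Phi\Phi^\top\succ0$.

The discriminator is $D_\vartheta(x)=\sum_{l=1}^r w_l\sigma(a_l^\top x)$, where $\sigma(t)=1/(1+e^{-t})$. Both layers $\vartheta=(w,A)$ are trained, and $A$ has rows $a_l^\top$. The loss is

$$f(Y,\vartheta)=\sum_{l=1}^r w_l\,h_Y(a_l),\qquad h_Y(a):=\frac1n\sum_{i=1}^n\big[\sigma(a^\top x_i)-\sigma(a^\top y_i)\big].\tag{1}$$

**Two-timescale methods.** The discriminator has step size $\eta$, and $G$ has step size $\eta/\tau$. In the variables $z=(Y,\vartheta)$, the updates are $z_{k+1}=\Psi(z_k)$, where

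$$V:=\big(-\tau^{-1}K\nabla_Yf,\ \nabla_\vartheta f\big),\qquad \Psi_{\rm GDA}(z)=z+\eta V(z),\qquad \Psi_{\rm EG}(z)=z+\eta V(z+\eta V(z)).$$

The map $G\mapsto Y$ is linear and onto, so statements about open and null sets transfer to $G$. On outputs we use the norm $\|Y\|^2=\tau\operatorname{tr}(Y^\top K^{-1}Y)$ and its inner product.

**Solutions.** A *global solution* is a stationary point at which $Y$ is a row permutation $X_\pi$ of $X$. Equivalently, $Y=X_\pi$ and $\nabla D_\vartheta(x_i)=0$ for all $i$. We call it *silent* if $w=0$. Convergence is *linear*, at rate $\lambda<1$, if $\|z_k-z_\infty\|=O(\lambda^k)$.

**Definition 1** *A global solution is **attracting** for a method if, from every point of some neighborhood, the method converges linearly to a global solution. A method **fails** if the initial points from which it converges linearly to a global solution form a Lebesgue null set.*

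Failure concerns all initial points, not only those near a solution.

## 4. Extragradient: A dimension-free width threshold

**Motivating example: Dirac GAN with a hidden layer.** For this example only, take one sample at the origin and one neuron, so that $f\approx-\frac14w\,a^\top y$. Near a solution with $w=0$ and $a\ne0$, this is a bilinear game between two scalars, $w$ and $a^\top y$. The other $d-1$ coordinates of $y$ receive no first-order correction. Near a solution with $w\neq0$ and $a=0$, it is a bilinear game between the vectors $a$ and $y$, and EG corrects all $d$ coordinates. Several samples require roughly one such neuron each.

**Theorem 2** *Let $\tau>0$.*

*(a) If $r\ge n+1$, then EG has an attracting global solution for every sufficiently small $\eta$.*

*(b) If $r\le n\le d$, then EG fails for every $\eta>0$.*

*(c) For arbitrary $n,d$ and almost every $X$, EG fails for every $\eta>0$ if $r<nd/(d+1)$.*

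Thus the threshold is exactly $n+1$ when $n\le d$. For generic data with $n>d$, it lies between $nd/(d+1)$ and $n+1$.

The attracting discriminator in (a) depends on a *single linear projection* of its input. Its output weights correct the generator along that direction, and small rotations of its neurons correct the remaining directions. Low rank is in fact forced. When $r<d$, for almost every initialization, a global solution reached at a linear rate has $\operatorname{rank}A\le r-n$ (Lemma 12).

The obstruction at width $n$ is not specific to the loss (1).

**Proposition 3** *Consider a GAN loss $-\frac1n\sum_i[\ell(D(x_i))+\ell(-D(y_i))]$ with $D(x)=\psi(Ax,\omega)$. Here $\ell,\psi$ are $C^1$, $A\in\mathbb R^{r\times d}$, and $\omega$ collects any biases and later layers. If $r\le n$ and $r<d$, then every global solution is a limit of stationary points whose outputs are not a permutation of the data.*

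At such widths, no method that leaves stationary points fixed can be locally convergent, at any rate. So for $n<d$, the Zero-Infinity GAN with EG attains the least first-layer width possible among all these GANs. Theorem 2(a) and Proposition 3 also hold when every generator layer is trained (Appendix B.4).

Doubling the width gives an explicit rate.

**Theorem 4** *Suppose the data are linearly independent and $r\ge2n$. Let $\kappa$ be the condition number of $K$. For every $\tau$ and all sufficiently small $\eta$, EG has an attracting global solution near which it converges at rate $1-1/(25\kappa)$.*

Up to the constant, this is the rate of gradient descent on the supervised loss $\sum_i\|G\varphi_i-x_i\|^2$.

## 5. Larger thresholds for GDA and for silent solutions

### 5.1. GDA needs as many neurons as dimensions

Let $P$ be the orthogonal projector onto $\operatorname{span}\{x_i\}^\perp$, and define

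$$Z:=\begin{bmatrix}AP\\ \sqrt\tau\,K^{-1/2}YP\end{bmatrix}.$$

Write $s_j(Z)$ for its $j$th largest singular value.

**Theorem 5** *Suppose the data are linearly independent, and let $\tau>0$.*

*(a) For every $\eta$, GDA satisfies $Z_{k+1}^\top Z_{k+1}\succeq Z_k^\top Z_k$. If $r<d-n$, then for almost every initialization,*
$$\|Y_k-X_\pi\|\ge s_{r+1}(Z_0)>0\qquad\text{for all }k\text{ and }\pi.$$

*(b) If $r<d$, then GDA fails for every $\eta$.*

*(c) If $r\ge d+2n+2$, then GDA has an attracting global solution for every sufficiently small $\eta$.*

GDA can therefore converge in the Zero-Infinity GAN, despite its instability at silent solutions [12]. What extrapolation buys is a reduction of the required width from about $d$ to $n+1$.

### 5.2. Silent solutions need nd neurons

By [12, Theorem 2], a stationary point with $w_l=0$ and $\nabla h_Y(a_l)\ne0$ for some $l$ is a strict non-minimax point in the sense of [4]: its discriminator Hessian has a positive eigenvalue. Such a point is not a global solution, since $h_{X_\pi}\equiv0$.

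**Theorem 6** *Let $r<nd$.*

*(a) For every $\eta,\tau$, the initial points from which EG converges linearly to a silent solution form a null set.*

*(b) For almost every $A_*$, every $\tau$, and all sufficiently small $\eta$, the silent solution $(X,0,A_*)$ has a neighborhood on which EG converges linearly. For almost every initial point in this neighborhood, the limit is a strict non-minimax point.*

For $r\ge nd$, generic silent solutions are attracting (Appendix C.2). Hence the local convergence asserted in [12, Theorem 3] requires exactly this width. Part (b) is consistent with the avoidance theorem of [4], which chooses $\tau$ for a given strict non-minimax point. Here such points form a continuum that accumulates at the solution, and no single $\tau$ avoids them all.

## 6. Implicit bias: Every matching is reachable from zero

If $G_0=0$, the only possible globally optimal limits are the $n!$ generators $G_\pi=X_\pi^\top K^{-1}\Phi$. Each has the least norm for its own matching [12, Section 6], but these norms can differ by any factor. For example, take $K=\operatorname{diag}(1,\epsilon^2)$, $\|x_1\|=1$ and $\|x_2\|=\epsilon$. The two squared Frobenius norms are $2$ and $\epsilon^2+\epsilon^{-2}$. We show that EG excludes none of the candidates.

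**Theorem 7** *Suppose the entries of $K\mathbf 1$ are nonzero with distinct absolute values, and $r\ge2n+4$. Let $\tau>0$ and let $\eta$ be sufficiently small. For every $\pi$, there is a nonempty open set of initial discriminators from which EG, started at $G_0=0$, converges linearly to a global solution with generator $G_\pi$.*

Under any discriminator initialization with a positive density, EG therefore has positive probability of selecting the candidate of *largest* norm.

## 7. Conclusion

For extragradient, the discriminator width needed to recover a training set is governed by the number of samples. For GDA it is at least the dimension, and for silent solutions it is the product of the two. Our positive results construct data-dependent open sets, and give no useful lower bound on their probability under standard initialization. Apart from Theorem 5(a), our negative results do not rule out sublinear convergence from a set of positive measure. These two issues and the exact GDA threshold remain open.

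## References

[1] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. In *AISTATS*, 2020.

[2] Y. Balaji, M. Sajedi, N. M. Kalibhat, M. Ding, D. Stöger, M. Soltanolkotabi, and S. Feizi. Understanding overparameterization in generative adversarial networks. In *ICLR*, 2021.

[3] E. Becker, P. Pandit, S. Rangan, and A. K. Fletcher. Local convergence of gradient descent-ascent for training generative adversarial networks. arXiv:2305.08277, 2023.

[4] J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. In *ICLR*, 2024.

[5] J. Chae, K. Kim, and D. Kim. Rethinking memorization–generalization trade-off in generative models. In *ICML Workshop on High-dimensional Learning Dynamics*, 2025.

[6] J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In *AISTATS*, 2021.

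[7] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

[8] T. Fiez and L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

[9] M. C. Irwin. On the stable manifold theorem. *Bulletin of the London Mathematical Society*, 2:196–198, 1970.

[10] G. M. Korpelevich. An extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12(4):747–756, 1976.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

[12] K. Lee and D. Kim. Zero-Infinity GAN: Stable dynamics and implicit bias of extragradient.

[13] S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In *NeurIPS*, 2021.

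[14] L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018.

[15] V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. In *NeurIPS*, 2017.

[16] A. No, T. Yoon, S. Kwon, and E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. In *ICML*, 2021.

[17] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. In *ICLR*, 2017.

## Appendix A. Preliminaries

### A.1. Properties of the sigmoid

Call $u\in\mathbb R^d$ *separating* if the numbers $u^\top x_i$ are nonzero with distinct absolute values. Almost every $u$ is separating.

**Lemma 8**

*(a) If $t_1,\dots,t_n$ have distinct absolute values, then the functions $\alpha\mapsto\sigma'(\alpha t_i)$ are linearly independent. Moreover, there are $\alpha_1,\dots,\alpha_{n+1}>0$ such that $S=(\sigma'(\alpha_lt_i))_{l,i}$ has rank $n$, and $S^\top\mu=0$ for a vector $\mu$ with no zero entry.*

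*(b) The functionals $(\xi_1,\dots,\xi_n)\mapsto\sum_i\sigma'(a^\top x_i)a^\top\xi_i$, for $a\in\mathbb R^d$, span the dual of $(\mathbb R^d)^n$.*

*(c) If $h_Y\equiv0$, then $Y=X_\pi$ for some $\pi$.*

**Proof** (a) As $\alpha\to+\infty$, the functions have the distinct orders $e^{-\alpha|t_i|}$, so they are independent. Each $n\times n$ minor of $S$ is then a nonzero analytic function of the $\alpha_l$. Choose the $\alpha_l$ so that no such minor vanishes, and let $\mu$ be the vector of signed minors.

(b) Suppose all the functionals vanish at $(\xi_i)$. Taking $a=\alpha u$ and using (a) gives $u^\top\xi_i=0$ for every separating $u$. Hence $\xi_i=0$.

(c) For separating $u$, put $t_i=u^\top x_i$ and $s_j=u^\top y_j$. Differentiating $h_Y(\alpha u)=0$ gives $\sum_it_i\sigma'(\alpha t_i)=\sum_js_j\sigma'(\alpha s_j)$. Since $\sigma'$ is even, independence gives $\sum_{j:|s_j|=|t_i|}s_j=t_i$ for each $i$. These $n$ index sets are disjoint and nonempty, so they are singletons. Thus almost every $u$ lies in one of the finitely many subspaces $\ker(Y-X_\pi)$, and one of these must be $\mathbb R^d$. ∎

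### A.2. Linearization at a global solution

Relabeling the data does not change $f$, so we take $Y=X$. Primes on maps denote Jacobians. We have $V(X,\vartheta)=(b(\vartheta),0)$, where $b(\vartheta)$ is $K/(\tau n)$ times the matrix with rows $\nabla D_\vartheta(x_i)^\top$. At a global solution,

$$V'=M:=\begin{bmatrix}H&B\\-B^*&0\end{bmatrix},\qquad B=b'.$$

For matrices $\Xi,\tilde\Xi$ with rows $\xi_i^\top,\tilde\xi_i^\top$, differentiating (1) gives

$$\langle\tilde\Xi,H\Xi\rangle=\frac1n\sum_i\tilde\xi_i^\top\nabla^2D_\vartheta(x_i)\,\xi_i,\tag{2}$$

$$(B^*\Xi)_{w_l}=\frac1n\sum_i\sigma'(a_l^\top x_i)\,a_l^\top\xi_i,\tag{3}$$

$$(B^*\Xi)_{a_l}=\frac{w_l}n\sum_i\big[\sigma'(a_l^\top x_i)\,\xi_i+\sigma''(a_l^\top x_i)(a_l^\top\xi_i)\,x_i\big].\tag{4}$$

A neuron with $w_l=0$ and $a_l=0$ contributes nothing to (2)–(4). Each construction below therefore extends to all larger widths.

Define the residual $e(z):=(Y-X,\,b(\vartheta))$ and

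$$R:=\begin{bmatrix}H&I\\-B^*&0\end{bmatrix},\qquad L:=\begin{bmatrix}I&0\\0&B\end{bmatrix},\qquad N:=LR=\begin{bmatrix}H&I\\-BB^*&0\end{bmatrix}.\tag{5}$$

Note that $M=RL$. Put $\chi(s)=1+s$ for GDA and $\chi(s)=1+s+s^2$ for EG.

### A.3. A criterion for convergence

Solutions are not isolated, so we track the residual. Appendix D needs the uniformity of the constants below.

**Lemma 9** *Let $R,L$ be linear maps such that $\chi(\eta LR)$ has spectral radius less than $\lambda<1$. There are $\varepsilon,C_0>0$, depending only on $R,L,\eta,\lambda$, with the following property. Suppose $V,e$ are $C^1$ on an open ball of radius $\rho$, on which*

$$\|V'-RL\|\le\varepsilon,\qquad\|e'-L\|\le\varepsilon,\qquad\|V-Re\|\le\varepsilon\|e\|.\tag{6}$$

*If $z_0$ is within $\rho/2$ of the center and $\|e(z_0)\|<\rho/C_0$, then the iterates converge at rate $\lambda$ to a point of the ball where $e=0$.*

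**Proof** Write $e=e(z)$, and suppose the step from $z$, including its extrapolation point, stays in the ball. By (6), the displacement $\Delta$ is $\eta Re+O(\varepsilon\|e\|)$ for GDA, and $\eta(I+\eta RL)Re+O(\varepsilon\|e\|)$ for EG. In both cases,

$$e(z+\Delta)=e+L\Delta+O(\varepsilon\|\Delta\|)=\chi(\eta LR)\,e+O(\varepsilon\|e\|).$$

Choose a norm in which $\chi(\eta LR)$ has operator norm less than $\lambda$. For small $\varepsilon$, each such step contracts $e$ by $\lambda$ in this norm. Steps and extrapolations have length $O(\|e\|)$, so their total length is $O(\|e(z_0)\|)$. For large $C_0$ this is less than $\rho/4$. By induction all steps stay in the ball, and the claim follows. ∎

For the maps in (5), on a ball centered at a point with $Y=X$, the first condition in (6) implies the other two. Indeed, $b'$ is a block of $V'$, and

$$V(z)-Re(z)=V(Y,\vartheta)-V(X,\vartheta)-M(Y-X,0).$$

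So a global solution is attracting whenever $\chi(\eta N)$ has spectral radius less than one.

**Lemma 10** *Let $H$ be self-adjoint and $B^*$ injective. Then $\chi(\eta N)$ has spectral radius less than one in each of the following cases.*

*(a) The method is EG, $\eta\|B\|\le\frac12$, and $|\langle\Xi,H\Xi\rangle|\le\frac\eta4\|B^*\Xi\|^2$ for all $\Xi$.*

*(b) The method is GDA, $H\prec0$, and $\eta$ is sufficiently small.*

**Proof** Let $s$ be an eigenvalue of $\eta N$. The first component $\Xi$ of a complex eigenvector is nonzero, and we normalize it. Eliminating the second component gives $s^2\Xi-s\eta H\Xi+\eta^2BB^*\Xi=0$. Hence

$$s^2-ts+m=0,\qquad t:=\eta\langle\Xi,H\Xi\rangle\in\mathbb R,\qquad m:=\eta^2\|B^*\Xi\|^2>0.$$

In case (a), the hypothesis extends to complex $\Xi$ by taking real and imaginary parts. So $|t|\le m/4$ and $m\le1/4$. The two roots are then complex conjugates, and

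$$|1+s+s^2|^2=1-m+m^2+t+t^2+mt\le1-m/3.\tag{7}$$

In case (b), $t<0$. All eigenvalues of $N$ thus have negative real part, and the claim holds for small $\eta$. ∎

### A.4. A criterion for failure

**Lemma 11** *Let $\Psi$ be the GDA or EG map, and let $\mathcal S$ be a set of fixed points. Suppose that near each $p\in\mathcal S$, the set $\mathcal S$ is covered by countably many $C^1$ submanifolds of dimension less than $\dim\ker(\Psi'(p)-I)$. Then the initial points that converge linearly to a point of $\mathcal S$ form a null set.*

**Proof** The map $\Psi$ is analytic, and $\Psi'=I$ at $(X,0,0)$ by (2)–(4). So $\det\Psi'\neq0$ almost everywhere, and preimages of null sets are null.

Fix a rational rate $\lambda<1$ and a point $p\in\mathcal S$. Let $T=\Psi'(p)$, and choose $\nu\in(\lambda,1)$ that is not the modulus of an eigenvalue of $T$. Let $\Pi$ be the spectral projection onto the subspace $E$ associated with the eigenvalues of modulus less than $\nu$. Let $\mathcal X$ be the Banach space of sequences $v=(v_k)_{k\ge0}$ with finite norm $\sup_k\nu^{-k}\|v_k\|$. Define

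$$\Gamma(q,v):=\Big(\Pi v_0,\ \big(v_{k+1}-\Psi(q+v_k)+\Psi(q)\big)_{k\ge0}\Big)\in E\times\mathcal X.$$

This map is $C^1$, because $\Psi(q+v_k)-\Psi(q)$ is a smooth matrix function of $(q,v_k)$ applied to $v_k$. Its derivative in $v$ at $(p,0)$ has the bounded inverse

$$(\zeta,g)\mapsto v_k=T^k\zeta+\sum_{j<k}T^{k-1-j}\Pi g_j-\sum_{j\ge k}T^{k-1-j}(I-\Pi)g_j,$$

where negative powers are taken on $\ker\Pi$. By the implicit function theorem, all solutions of $\Gamma(q,v)=(\zeta,0)$ with $(q,v)$ near $(p,0)$ are given by one $C^1$ map $v=v(q,\zeta)$.

Suppose $z_k$ converges at rate $\lambda$ to some $q\in\mathcal S$ near $p$. The tail $(z_{j+k}-q)_{k\ge0}$ has norm $O(\lambda^j)$ in $\mathcal X$. So for large $j$, we have $z_j=q+v_0(q,\zeta)$ for some $\zeta\in E$. Since $E\cap\ker(T-I)=\{0\}$, the pairs $(q,\zeta)$ lie in countably many manifolds of less than full dimension. Their $C^1$ images are null, and so are all iterated preimages of those images.

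Countably many such neighborhoods cover $\mathcal S$. A union over these and over rational $\lambda$ completes the proof. ∎

Call a global solution *degenerate* if $H\Xi=0$ and $B^*\Xi=0$ for some $\Xi\ne0$. Let $C\in\mathbb R^{r\times n}$ have entries $C_{li}=w_l\sigma'(a_l^\top y_i)$. Stationarity in $Y$ says that $A^\top C=0$, so

$$\operatorname{rank}A+\operatorname{rank}C\le r.\tag{8}$$

**Lemma 12** *For either method and any $\eta,\tau$, the initial points that converge linearly to a degenerate global solution form a null set. A global solution is degenerate if either (i) $\operatorname{rank}A<d$ and $\operatorname{rank}C<n$, or (ii) $w=0$ and $r<nd$.*

**Proof** Near a degenerate solution $p$, the global solutions satisfy $Y=X$ and $b=0$. Projecting the equation $b=0$ onto the range of $B$ shows that they lie in a manifold of dimension $\dim\ker B$. On the other hand, $\Psi'(p)=\chi(\eta M)$, and $\ker M$ contains both $\{0\}\times\ker B$ and $(\Xi,0)$. So Lemma 11 applies.

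In case (i), take nonzero $v\in\ker A$ and $c\in\ker C$. Then $\Xi=cv^\top$ satisfies $H\Xi=0$ and $B^*\Xi=0$ by (2)–(4). In case (ii), $H=0$ and $\operatorname{rank}B^*\le r<nd$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 2

**Proof** (a) Let $r=n+1$. Fix a separating $u$, and apply Lemma 8(a) to $t_i=u^\top x_i$. For $0<\epsilon\le1$, set

$$a_l=\alpha_lu,\qquad w_l=\epsilon\mu_l/\alpha_l.$$

Then $\nabla D_\vartheta(x_i)=\epsilon(S^\top\mu)_i\,u=0$, so $(X,\vartheta)$ is a global solution.

By (3), the $w$-part of $B^*\Xi$ is $\frac1n\operatorname{diag}(\alpha)S\,\Xi u$. Every Hessian $\nabla^2D_\vartheta(x_i)$ is $\epsilon$ times a fixed multiple of $uu^\top$. So there are constants $c_1,c_2,c_3>0$, independent of $\epsilon$, such that

$$\|B^*\Xi\|^2\ge c_1\|\Xi u\|^2,\qquad|\langle\Xi,H\Xi\rangle|\le c_2\epsilon\|\Xi u\|^2,\qquad\|B\|\le c_3.$$

Suppose $B^*\Xi=0$. Then $\Xi u=0$, and (4) reduces to $\operatorname{diag}(w)S\Xi=0$. Since no $w_l$ vanishes and $S$ has rank $n$, we get $\Xi=0$. Thus $B^*$ is injective.

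Given $\eta\le1/(2c_3)$, take $\epsilon\le\min\{1,\eta c_1/(4c_2)\}$. Lemmas 10(a) and 9 show that the solution is attracting.

(b) By Lemma 12, it suffices to show that every global solution is degenerate. If $A=0$, the columns of $C$ are equal, so $\operatorname{rank}C\le1<n$. If $A\ne0$, then (8) gives $\operatorname{rank}C<n$. Hence case (i) applies unless $\operatorname{rank}A=d$. In that event $r=n=d$, so (8) gives $C=0$ and $w=0$, and case (ii) applies.

(c) Consider the map $(X,\vartheta)\mapsto(\nabla D_\vartheta(x_i))_i\in\mathbb R^{nd}$. Its zeros at which the Jacobian is onto form a manifold of dimension $r(d+1)<nd$. The projection of this manifold to $X$ is null. Suppose no row permutation of $X$ lies in that projection. Then at every global solution, some $\Xi\ne0$ annihilates the range of the Jacobian. This means $H\Xi=0$ and $B^*\Xi=0$, so Lemma 12 applies. ∎

### B.2. Proof of Proposition 3

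**Proof** The loss is a function of $(AX^\top,AY^\top,\omega)$. Let $C_X,C_Y\in\mathbb R^{r\times n}$ be its gradients in the first two arguments. Its gradients in $Y$ and $A$ are $C_Y^\top A$ and $C_XX+C_YY$.

At a global solution, $C_Y^\top A=0$. If $A\neq0$, then $\operatorname{rank}C_Y\le r-1<n$. If $A=0$, the columns of $C_Y$ are equal. In either case there is a nonzero $c\in\ker C_Y$. Since $r<d$, there is also a nonzero $v\in\ker A$.

Replacing $Y$ by $Y+s\,cv^\top$ changes neither $AY^\top$ nor $C_YY$. All gradients therefore remain zero for every $s\in\mathbb R$. Only finitely many points of this line are permutations of $X$. ∎

### B.3. Proof of Theorem 4

**Proof** Choose $u_l$ with $u_l^\top x_i=1-\delta_{li}$. For $l\le n$, set $a_l=a_{n+l}=Tu_l$ and $w_l=-w_{n+l}=W$. Then $D_\vartheta\equiv0$, so this is a global solution with $H=0$. Since $\sigma'(0)=\frac14$ and $\sigma''(0)=0$, formula (4) gives

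$$(B^*\Xi)_{a_l}=-(B^*\Xi)_{a_{n+l}}=\frac Wn\Big[\frac{\xi_l}4+O(Te^{-T})\|\Xi\|_F\Big].$$

The components (3) do not depend on $W$. So for a fixed large $T$ and all large $W$,

$$\frac{W^2}{10n^2}\|\Xi\|_F^2\le\|B^*\Xi\|^2\le\frac{W^2}{5n^2}\|\Xi\|_F^2.$$

Hence $BB^*$ has condition number at most $2\kappa$. For small $\eta$, choose such a $W$ with $\eta\|B\|=\frac12$. In (7) we then have $t=0$ and $\frac1{8\kappa}\le m\le\frac14$. Therefore $|\chi(s)|^2\le1-\frac3{32\kappa}$, which gives $|\chi(s)|<1-\frac1{25\kappa}$. Lemma 9 completes the proof. ∎

### B.4. Training every generator layer

Let $Y(\theta)$ be any smooth generator with $Y(\theta_*)=X$, and suppose its Jacobian $J=Y'(\theta_*)$ is onto. This holds when the last layer is trained and its features at $\theta_*$ are independent.

Define $V$, $b$ and the output norm with the operator $\Theta=JJ^\top$ in place of $K$. Formulas (2)–(4) and the construction in Appendix B.1(a) are unchanged. The field in the actual parameters is

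$$\operatorname{diag}\big(Y'(\theta)^\top\Theta^{-1},I\big)\,V(Y(\theta),\vartheta).$$

Near the solution, it satisfies (6) with the residual $(Y(\theta)-X,b(\vartheta))$ and the maps $\hat R=\operatorname{diag}(J^\top\Theta^{-1},I)R$ and $\hat L=L\operatorname{diag}(J,I)$. Since $\hat L\hat R=N$, Theorem 2(a) follows for this generator.

Proposition 3 also holds at $\theta_*$. Stationarity in $\theta$ implies stationarity in $Y$, and $Y(\theta)$ maps neighborhoods of $\theta_*$ onto neighborhoods of $X$.

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5

**Proof** (a) Since $XP=0$, one GDA step gives

$$A^+P=AP-\frac\eta nCYP,\qquad Y^+P=YP+\frac\eta{\tau n}KC^\top AP.$$

Equivalently,

$$Z^+=(I+\eta\Omega)Z,\qquad\Omega=\frac1{n\sqrt\tau}\begin{bmatrix}0&-CK^{1/2}\\K^{1/2}C^\top&0\end{bmatrix}.$$

As $\Omega$ is skew-symmetric, $(Z^+)^\top Z^+=Z^\top Z+\eta^2(\Omega Z)^\top\Omega Z$. So no singular value of $Z$ decreases. The upper block of $Z_k$ has rank at most $r$, and therefore

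$$\|Y_k-X_\pi\|\ge\|\sqrt\tau K^{-1/2}Y_kP\|_F\ge s_{r+1}(Z_k)\ge s_{r+1}(Z_0).$$

For almost every initialization, $\operatorname{rank}Z_0=\min\{r+n,d-n\}$. This exceeds $r$ when $r<d-n$.

(b) Suppose $Z_0$ has this rank and GDA converges to a global solution. At the limit the lower block of $Z$ is zero, so (a) gives

$$r\ge\operatorname{rank}A\ge\min\{r+n,d-n\}.$$

This forces $\operatorname{rank}A\ge d-n$. By (8), $\operatorname{rank}C\le r-d+n<n$. Also $\operatorname{rank}A\le r<d$. The limit is thus degenerate, and Lemma 12 applies.

(c) We construct a discriminator with a nondegenerate local maximum at each sample, and with $B^*$ injective.

*A three-neuron profile.* The function $g(t)=(2\sigma'(3t)-\sigma'(2t))/\sigma'(t)$ satisfies $g(0)=1$ and $g(t)\sim-e^{-t}$ as $t\to\infty$. Choose a regular value $-c_1\in(\min g,0)$, and set $c=(c_1,-1,2)$ and

$$\phi(t)=\sum_{j=1}^3\frac{c_j}j\sigma(jt),\qquad\text{so that}\qquad\phi'(t)=\sigma'(t)\big(c_1+g(t)\big).$$

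The first two positive zeros $t_1<t_2$ of $\phi'$ satisfy $\phi''(t_1)<0<\phi''(t_2)$. Since $\phi'$ is even, $t_1$ and $-t_2$ are nondegenerate local maxima of $\phi$.

*The discriminator.* Choose $u_1,\dots,u_n$ in the data span with $u_m^\top x_m=t_1$ and $u_m^\top x_i=-t_2$ for $i\ne m$. The matrix $(u_m^\top x_i)$ has eigenvalues $t_1+t_2$ and $t_1-(n-1)t_2$, both nonzero. So the $u_m$ form a basis of the data span. Choose also $u_0$ with $u_0^\top x_i=1$ for all $i$. Let $v_0,\dots,v_{d-n}$ span the range of $P$ and sum to zero. Define

$$D(x)=\sum_{m=1}^n\phi(u_m^\top x)+\sum_{l=0}^{d-n}\sigma\big((u_0+v_l)^\top x\big)-(d-n+1)\,\sigma(u_0^\top x).$$

This uses $d+2n+2$ neurons. At each sample, $\nabla D(x_i)=0$ and

$$\nabla^2D(x_i)=\sum_{m=1}^n\phi''(u_m^\top x_i)\,u_mu_m^\top+\sigma''(1)\sum_lv_lv_l^\top\prec0.$$

Thus $H\prec0$.

*Injectivity.* Consider the vectors $p_1=(\sigma'(jt_1))_j$, $p_2=(\sigma'(jt_2))_j$ and $p_3=(j\sigma''(jt_2))_j$ in $\mathbb R^3$. The first two are independent, because $\sigma'(2t)/\sigma'(t)=(1+\cosh t)/(2\cosh^2t)$ is strictly decreasing for $t>0$. Moreover, $c^\top p_1=c^\top p_2=0$, while $c^\top p_3=\phi''(t_2)\ne0$. So all three are independent.

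Suppose $B^*\Xi=0$, and consider the three neurons $ju_m$. Equation (3) gives

$$(u_m^\top\xi_m)\,p_1+\Big(\sum_{i\ne m}u_m^\top\xi_i\Big)p_2=0,$$

so $u_m^\top\xi_m=0$. Equation (4) then reads

$$p_1\xi_m^\top+p_2\sum_{i\ne m}\xi_i^\top-p_3\sum_{i\ne m}(u_m^\top\xi_i)\,x_i^\top=0,$$

so $\xi_m=0$. This holds for every $m$. Lemmas 10(b) and 9 complete the proof. ∎

### C.2. Proof of Theorem 6

**Proof** Part (a) is case (ii) of Lemma 12.

For (b), note that at a silent solution $H=0$ and the components (4) vanish. Let $B_w^*$ be the map given by (3). By Lemma 8(b) and analyticity, it has rank $\min\{r,nd\}$ for almost every $A_*$. (For $r\ge nd$, Lemmas 10(a) and 9 then show that the solution is attracting.) For $r<nd$, the map $B_w^*$ is onto $\mathbb R^r$.

*Convergence.* We exchange the roles of the variables, with $w$ in place of $Y-X$ and $(Y,A)$ in place of $\vartheta$. At $w=0$, the only nonzero component of $V$ is its $w$-component $\hat b(Y,A)=(h_Y(a_l))_l$. In these variables, $V'$ at the solution again has the form $M$, with

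$$\hat H=0,\qquad\hat B(\Xi,\delta A)=-B_w^*\Xi.$$

Since $\hat B$ is onto, Lemmas 10(a) and 9 apply with the residual $(w,\hat b)$. So for small $\eta$, all nearby trajectories converge linearly to points of

$$\mathcal N:=\{w=0,\ \hat b=0\}\cap\mathcal B,$$

where $\mathcal B$ is a small open ball around the solution. The set $\mathcal N$ is an analytic manifold of stationary points, of dimension $nd+rd-r>rd$.

*Nature of the limit.* Let $\mathcal S\subset\mathcal N$ be the zero set of $\sum_l\|\nabla h_Y(a_l)\|^2$. Every point of $\mathcal N\setminus\mathcal S$ is a strict non-minimax point.

Suppose $\mathcal S$ contains a nonempty open subset $\mathcal O$ of $\mathcal N$. Then every direction that changes only $A$ is tangent to $\mathcal O$ at each of its points. So if $(Y,0,A)\in\mathcal O$, then $(Y,0,\tilde A)\in\mathcal O$ for all $\tilde A$ near $A$. Thus $h_Y$ vanishes on an open set, and hence everywhere. Lemma 8(c) gives $Y=X_\pi$. It follows that $\dim\mathcal O\le rd$, a contradiction.

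Hence $\mathcal S$ is a proper analytic subset of each component of $\mathcal N$, and is covered by countably many manifolds of dimension less than $\dim\mathcal N$. The tangent space of $\mathcal N$ lies in $\ker(\Psi'-I)$. By Lemma 11, the limit lies outside $\mathcal S$ for almost every initial point. ∎

## Appendix D. Proof for Section 6

**Proof of Theorem 7** Relabel the data so that $\pi$ is the identity. Fix a separating $u$, and put $\gamma=K\mathbf1$. We use $r-n-3\ge n+1$ *core* neurons and $n+3$ *auxiliary* neurons. The auxiliary neurons steer the first EG step and are saturated afterwards. Tildes denote values at the first extrapolation point, and $h_0$ denotes $h_Y$ at $Y=0$. Given $Y$, the gradient for each neuron depends only on that neuron.

*Core neurons.* Let $\vartheta_*$ be the core solution from Appendix B.1(a), which stays bounded as $\eta\to0$. Let $U(\vartheta)=\nabla_\vartheta f(0,\vartheta)$ for the core. For small $\eta$, the map

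$$\vartheta\mapsto\vartheta_*-\eta U(\vartheta+\eta U(\vartheta))$$

sends the closed unit ball around $\vartheta_*$ into itself. Initialize the core at a Brouwer fixed point $\vartheta^c$ of this map, so that $\tilde\vartheta^c=\vartheta^c+\eta U(\vartheta^c)$. The core after one EG step then tends to $\vartheta_*$ as $\tilde Y\to0$. From now on $\eta$ is fixed.

*The first $n+1$ auxiliary neurons.* Apply Lemma 8(a) to $\gamma_1,\dots,\gamma_n$, obtaining $\alpha_l$ and $\mu$. By the rank condition, we can find $p_1,\dots,p_{n+1}\in\mathbb R^d$ with

$$\nabla D_{\tilde\vartheta^c}(0)+\sum_l\sigma'(\alpha_l\gamma_i)\,p_l=\frac{\tau n}\eta\sum_j(K^{-1})_{ij}\,x_j\qquad(i=1,\dots,n).\tag{9}$$

Replacing every $p_l$ by $p_l+s\mu_lu$ preserves (9). Taking $s$ large, we may assume that all $p_l^\top x_i$ and $p_l^\top u$ are nonzero. Write $p_l=\omega_lv_l$ with $\omega_l\in\mathbb R$ and $v_l^\top u=\alpha_l$. For a large parameter $\Lambda$, initialize

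$$a_l=\Lambda v_l,\qquad w_l=\omega_l/\Lambda-\eta h_0(a_l).$$

These output weights are bounded, and $\nabla h_0(a)=\frac1n\sum_i\sigma'(a^\top x_i)x_i$. So for some $c>0$,

$$\tilde w_l=\omega_l/\Lambda,\qquad\tilde a_l=\Lambda v_l+O(e^{-c\Lambda}).$$

*The last two auxiliary neurons.* Give them output weights $1$ and $-1$, and hidden weights $\Lambda^2u+4\nu$ and $\Lambda^2u$. Together they add $\nu$ to the initial gradient $\nabla D(0)$. Choose $\nu=O(\Lambda)$ so that the full initial gradient is $\nabla D(0)=\frac{\tau n}{\eta\Lambda}u$. Then

$$\tilde y_i=\gamma_iu/\Lambda.$$

*The first step.* Let $\Lambda\to\infty$, and consider the gradient of the extrapolated discriminator at $\tilde y_i$.

- The core contributes a term that tends to $\nabla D_{\tilde\vartheta^c}(0)$.
- Auxiliary neuron $l\le n+1$ contributes a term that tends to $\sigma'(\alpha_l\gamma_i)p_l$.
- The last two neurons have preactivations $\Lambda\gamma_i\|u\|^2+O(1)$, so their contributions tend to zero.

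By (9), $Y_1\to X$. Since $\tilde Y\to0$, the core tends to $\vartheta_*$. The auxiliary parameters move by $O(1)$ in this step, and we call their new value $\vartheta^{\rm aux}$.

*The later steps.* Take $R,L$ from the core solution, padded with zeros for the auxiliary parameters. This leaves $N$ unchanged. Let $\varepsilon,C_0$ be given by Lemma 9. Choose $\rho$ so small that two conditions hold on the ball of radius $\rho$ around the core solution: the core Jacobian is within $\varepsilon/2$ of $M$, and all $v_l^\top y_i$ and $u^\top y_i$ are bounded away from zero. None of these choices depends on $\Lambda$.

On the ball of radius $\rho$ around $(X,\vartheta_*,\vartheta^{\rm aux})$, each auxiliary neuron has a bounded output weight. Its hidden weight satisfies $\|a\|\to\infty$ and $|a^\top x_i|,|a^\top y_i|\ge c'\|a\|$ for some $c'>0$. Its contributions to $V'$ and $b$ therefore tend to zero uniformly. So for large $\Lambda$, condition (6) holds on this ball, $z_1$ is at distance less than $\rho/2$ from its center, and $\|e(z_1)\|<\rho/C_0$.

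Fix such a $\Lambda$. The last two inequalities persist under small changes of the initial discriminator. Lemma 9 then gives linear convergence to a global solution with $Y=X$, from an open set of initial discriminators. Since $G_0=0$, the rows of $G_k$ stay in the span of the features. Hence $G_k=Y_k^\top K^{-1}\Phi\to G_\pi$. ∎
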